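\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Xs}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\paren}[1]{\left(#1\right)}
\newcommand{\pr}[1]{\mathbb{P}\left(#1\right)}

\title{$k$-NN Regression Attains Optimal Local Rates without VC Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kpotufe showed that $k$-NN regression, with $k$ chosen at each query $x$, nearly attains the minimax rate for the intrinsic dimension near $x$, simultaneously for all $x$. That guarantee, like its later refinements, pays for the VC dimension of balls, and hence for the ambient dimension. We give a local choice of $k$ for which the guarantee holds in every separable metric space, with a universal constant and the optimal power of $\ln n$.

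The same choice of $k$ is optimal in a stronger sense. Fix any marginal distribution, and assign an arbitrary error tolerance to each query. If some regressor meets all the tolerances with probability $1-\delta$ over the Lipschitz class, then our $k$-NN estimate meets them up to a factor $O(D^{1/4})$ with probability $1-25\delta$, where $D$ is the doubling dimension of the set of queries. The exponent $1/4$ cannot be lowered, even by an oracle choice of $k$.
\end{abstract}

\section{Introduction}
We determine how accurate $k$-NN regression can be at all queries at once, when $k$ is allowed to depend on the query. Our starting point is the main theorem of Kpotufe \cite[Theorem 3]{K11}. Suppose the regression function $f$ is Lipschitz, the noise is Gaussian, and balls form a class of VC dimension $\mathcal V$. When its parameter is tuned, Kpotufe's rule for $k=k(x)$ gives, with high probability and for all $x$,
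\begin{equation}\label{eq:old}
\abs{f_{n,k}(x)-f(x)}^2\lesssim\paren{\frac{\mathcal V\,\ln^2 n}{n\,\mu(B(x,r))}}^{2/(2+d)}.
\end{equation}
Here $B(x,r)$ is any ball of mass $\Omega(n^{-1/3})$ on which the marginal $\mu$ has local dimension $d$, and local dimensions are assumed to be bounded over the whole space.

The exponent in (\ref{eq:old}) is local, but the factor $\mathcal V$ is not. In a Euclidean space it grows with the ambient dimension, and in an infinite-dimensional Hilbert space it is infinite. Later uniform bounds for $k$-NN \cite{XK18,J19,P21,BPS26} save a logarithm, but they too rest on the combinatorial complexity of balls.

We make three contributions. First, we give a choice of $k(x)$ for which $\mathcal V\ln^2 n$ in (\ref{eq:old}) becomes $\ln n$. The constant is universal, the space only has to be separable, and the ball only needs mass of order $(\ln n)/n$. The remaining logarithm is necessary for a bound over all $x$ \cite{S82}. At any fixed query the same estimate has no logarithm.

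Second, we compare this one estimate with all possible simultaneous guarantees. A guarantee may demand high accuracy in some regions, low accuracy in others, and nothing elsewhere. For every marginal, sample size and confidence level, any such guarantee that some regressor can give is also given by our estimate, up to a factor $O(D^{1/4})$ in the error and a constant factor in the failure probability. Here $D$ is the doubling dimension of the queries concerned.

Third, we show that $D^{1/4}$ is the exact worst-case price of using a $k$-NN average. No choice of $k(x)$ avoids it, whereas a regressor that may move the center of its ball pays only a universal constant.

These results use a known Lipschitz constant. We also give two rules that do without it and still need no VC assumption. One looks only at distances, as Kpotufe's rule does. The other also adapts to local H\"older smoothness.

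\subsection{Discussion}
The obstacle to uniform bounds is that a tiny move of the query can reorder many nearly equidistant sample points. Without a VC assumption, some query may have as its $k$ neighbors just those points whose noise is positive. Our analysis shows that no query can do this effectively for all $k$ together. A good $k$ therefore exists at every query, and we find it by comparison with a pilot estimate.

Several earlier works are close to ours. Kpotufe and Garg \cite{KG13} adapt to local smoothness and dimension at all points with a kernel regressor; their bounds involve global covering and dimension parameters of the space. Hong, Ghoukasian and Kratsios \cite{HGK26} obtain uniform bounds on compact metric spaces by averaging around reference sample points, assuming a global lower bound on the masses of balls. Ben-Hamou and Guyader \cite{BG23} prove optimal deviation bounds at a fixed Euclidean query, even for heavy-tailed noise, when the parameters of such a lower bound are known. Sup-norm rates that vary with the location were studied on the interval by Ga\"iffas \cite{G06} and by Schmidt-Hieber and Zamolodtchikov \cite{SZ22}, in each case for one particular rate function.

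We borrow several devices. Intersecting confidence intervals goes back to \cite{L90,GN97}, and was used in \cite{DLLO16,BG23} to serve all confidence levels at once. Averaging over the radius of a ball, so that nearby centers behave alike, is familiar from random metric partitions \cite{CKR05}. Replacing a union bound by an integral is in the spirit of \cite{GRR70}. The minimax bound uses the classical signed bumps, as in \cite{S82,K11}. The main new steps are the mass-ordered anchors behind Theorem \ref{theo:pilot}, the shell argument of Lemma \ref{lem:shells}, and the matching construction of Theorem \ref{theo:sharp}.

\section{Setup}
The data are $n$ i.i.d.\ pairs $(X_i,Y_i)$, with $X_i$ in a separable metric space $(\X,\rho)$ and $Y_i$ real. The marginal $\mu$ is any Borel probability measure, and $\Xs=(X_1,\dots,X_n)$. Balls $B(x,r)$ are closed, and $N(x,r)$ is the number of indices $i$ with $X_i\in B(x,r)$. The letter $c$ denotes a positive universal constant, which may change from line to line. Failure events that quantify over all $x$ are measured in outer probability.

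\subsection{Regression function and noise}
Unless stated otherwise, $f(x)=\E[Y\mid X=x]$ is $\lambda$-Lipschitz on $\X$. The noise $\xi_i=Y_i-f(X_i)$ may depend on $X_i$, and satisfies $\E[e^{u\xi_i}\mid X_i]\le e^{u^2\sigma^2/2}$ for all real $u$. Here $\lambda,\sigma>0$. The more general noise model of \cite{K11} is treated in Section \ref{sec:unknown}.

Let $Z=\sum_iw_i\xi_i$, with a nonzero weight vector $w$ determined by $\Xs$. Conditionally on $\Xs$ we have the standard bounds
\begin{equation}\label{eq:subg}
\pr{\abs Z>y}\le 2e^{-y^2/(2\sigma^2\norm w^2)},\qquad \E\abs Z\le\sigma\norm w,\qquad \E\, e^{Z^2/(4\sigma^2\norm w^2)}\le\sqrt2 .
\end{equation}
In particular $\norm Z_{\psi_2}\le2\sigma\norm w$, where $\norm Z_{\psi_2}=\inf\{a>0:\E\, e^{Z^2/a^2}\le2\}$.

\subsection{$k$-NN regression estimate}
Order the sample by distance to $x$, breaking ties by index. Let $r_k(x)$ be the $k$th distance, with $r_{n+1}(x)=\infty$. The estimate $f_{n,k}(x)$ is the unweighted average of the first $k$ labels, and $\bar\xi_k(x)$ is the average of their noise. The error of the best $k$ in hindsight is
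$$\err(x)=\min_{1\le k\le n}\abs{f_{n,k}(x)-f(x)}.$$

\subsection{Notions of dimension}
Our local notion is that of \cite{K11}, except that we need it at only one outer radius.

\begin{definition}
Let $C,d\ge1$. The marginal $\mu$ is {\bf $(C,d)$-homogeneous on $B(x,r)$} if $\mu(B(x,\epsilon r))\ge C^{-1}\epsilon^d\mu(B(x,r))$ for all $0<\epsilon\le1$.
\end{definition}

For results that assume nothing about $\mu$, we measure the size of the set of queries.

\begin{definition}
Let $D\ge1$. A set $S\subset\X$ has {\bf doubling dimension at most $D$} if every bounded subset of $S$ is a union of at most $2^D$ sets of at most half its diameter.
\end{definition}

For example, any set of at most $2^D$ points qualifies. The sample need not lie in $S$.

\section{Overview of results}
The difficulty of estimating $f(z)$ to within $\lambda r$ will be measured by
$$q(z,r)=\E\, e^{-\lambda^2r^2N(z,r)/\sigma^2}=\paren{1-\mu(B(z,r))\paren{1-e^{-\lambda^2r^2/\sigma^2}}}^n .$$
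Since $1-e^{-a}\ge\frac12\min\{1,a\}$ for $a\ge0$, we have
\begin{equation}\label{eq:q}
e^{-n\lambda^2r^2/\sigma^2}\le q(z,r)\le e^{-I(z,r)/2},\quad\text{where } I(z,r)=n\mu(B(z,r))\min\{1,\lambda^2r^2/\sigma^2\}.
\end{equation}
If $\mu$ is $(C,d)$-homogeneous on $B(x,r)$ and $\ell>0$, then
\begin{equation}\label{eq:rate}
v=\frac{C\ell}{n\mu(B(x,r))}\le1\quad\Longrightarrow\quad I\paren{x,\,(r+\sigma/\lambda)v^{1/(2+d)}}\ge\ell .
\end{equation}
Indeed, the ball in question has mass at least $C^{-1}v^{d/(2+d)}\mu(B(x,r))$, and the minimum in $I$ is at least $v^{2/(2+d)}$.

\subsection{Local rates for a pilot estimate}
The pilot averages labels over balls centered at a few sample points, with priority given to points in dense regions. A \emph{scale} is a number $s=2^j$, $j\in\mathbb Z$.

\begin{quote}
{\bf Anchors at scale $s$:} Scan the sample in order of non-increasing $N(X_i,s)$, breaking ties by index. Keep a point as an anchor if it is more than $2s$ away from all anchors kept so far.

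{\bf Intervals at $x$:} Let $a_s(x)$ be the first anchor within distance $3s$ of $x$. Let $H_s(x)$ be the closed interval of half-width $12\lambda s$ around the average label in $B(a_s(x),8s)$. If there is no such anchor, $H_s(x)$ is empty.

{\bf Pilot at $x$:} Call $s$ admissible if $\bigcap_{s'\ge s}H_{s'}(x)\neq\emptyset$. Let $g(x)$ be the midpoint of the intersection of the $H_s(x)$ over all admissible $s$.
\end{quote}

At all large scales the interval is centered at the average of all labels, so large scales are admissible. By compactness $g(x)$ is well defined. The next theorem says that the confidence available at one point $z$ is enough to control the pilot on every ball around $z$, however large the covering numbers of these balls are.

\begin{theorem}\label{theo:pilot}
Fix $z\in\X$ and $r>0$. With probability at least $1-3q(z,r)$,
$$\abs{g(x)-f(x)}<96\,\lambda\max\{r,\rho(x,z)\}\quad\text{for all }x\in\X.$$
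\end{theorem}

\subsection{Minimax rates for an arbitrary measure}
A \emph{profile} is any function $h:\X\to(0,\infty]$. It asks for error below $\lambda h(x)$ at each point of its \emph{query set} $\{x:h(x)<\infty\}$. The minimax failure probability of $h$ is
$$\delta^*(h)=\inf_{f_n}\ \sup_{f}\ \pr{\exists x:\ \abs{f_n(x)-f(x)}\ge\lambda h(x)}.$$
The supremum is over $\lambda$-Lipschitz $f$, with $X\sim\mu$ and independent $\mathcal N(0,\sigma^2)$ noise. The infimum is over all regressors, including those that know $\mu$, $\sigma$, $\lambda$ and $h$.

An \emph{$h$-packing} is a subset $P$ of the query set with $\rho(z,z')>h(z)+h(z')$ for distinct $z,z'\in P$. Define
$$Q(h)=\sup_{h\text{-packings }P}\ \sum_{z\in P}q(z,h(z)).$$

\begin{theorem}\label{theo:minimax}
For every $(\X,\rho,\mu)$, every $n$ and every profile $h$,
$$\delta^*(h)\ge1-e^{-Q(h)/4}\qquad\text{and}\qquad\pr{\exists x:\ \abs{g(x)-f(x)}\ge288\,\lambda h(x)}\le3Q(h).$$
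\end{theorem}

Up to universal constants, then, a profile is attainable exactly when $Q(h)$ is small. This is the benchmark for $k$-NN.

\subsection{Choosing $k$ for optimal rates at $x$}
\begin{quote}
{\bf Choosing $k$ at $x$:} Let $k(x)$ be the smallest $k$ that minimizes $\abs{f_{n,k}(x)-g(x)}$.
\end{quote}
The only parameter of this rule is $\lambda$. It does not use $\mu$, $\sigma$, a dimension, a profile or a confidence level. For $0<\delta<1$ we write
$$L=8\ln(2n/\delta).$$
The following is our main result.

\begin{theorem}\label{theo:main}
Let $(\X,\rho)$ be any separable metric space, let $\mu$ be any marginal, and choose $k(x)$ as above.

(a) Let $0<\delta<1$. With probability at least $1-3\delta$,
$$\abs{f_{n,k(x)}(x)-f(x)}^2\le c\,(\sigma^2+\lambda^2r^2)\paren{\frac{CL}{n\mu(B(x,r))}}^{2/(2+d)}$$
for all $x,r,C,d$ such that $\mu$ is $(C,d)$-homogeneous on $B(x,r)$ and $n\mu(B(x,r))\ge(d+2)CL$.

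(b) For every profile $h$ whose query set has doubling dimension at most $D$,
$$\pr{\exists x:\ \abs{f_{n,k(x)}(x)-f(x)}\ge c\,D^{1/4}\lambda h(x)}\le\min\{1,6Q(h)\}\le25\,\delta^*(h).$$
\end{theorem}

Part (a) is the improvement of (\ref{eq:old}) announced above. No feature of the space outside $B(x,r)$ enters the bound.

Part (b) covers every marginal, whether or not it has a local dimension, and it charges only for the queries that are asked. For a single query $x$, combine it with (\ref{eq:q}) and (\ref{eq:rate}) for $\ell=2\ln(6/\delta)$. If $\mu$ is $(C,d)$-homogeneous on $B(x,r)$ and $n\mu(B(x,r))\ge C\ell$, then with probability at least $1-\delta$,
$$\abs{f_{n,k(x)}(x)-f(x)}^2\le c\,(\sigma^2+\lambda^2r^2)\paren{\frac{C\ln(6/\delta)}{n\mu(B(x,r))}}^{2/(2+d)}.$$
Thus one $k$-NN estimate has both the exact pointwise rate and the exact uniform rate.

The dependence on $D$ in part (b) is optimal for every way of choosing $k$.

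\begin{theorem}\label{theo:sharp}
For every sufficiently large $D$ there are a metric space with at most $2^D$ points, a marginal $\mu$, a query set $S$, a sample size $n$ and a level $\sigma$ of Gaussian noise with the following properties.

(i) There is a regressor that, for every $1$-Lipschitz $f$, has error below $6$ on all of $S$ with probability at least $0.99$.

(ii) For some $1$-Lipschitz $f$, we have $\max_{x\in S}\err(x)\ge cD^{1/4}$ with probability at least $0.9$.
\end{theorem}

\subsection{Choosing $k$ when the smoothness is unknown}\label{sec:unknown}
Our first rule balances bias and variance as in \cite{K11}, and then advances to a gap in the neighbor distances. For $s>0$ with $N(x,s)\ge1$, define
$$k_s(x)=\min\{k\ge N(x,s):\ r_{k+1}(x)-r_k(x)>s/n\}.$$
\begin{quote}
{\bf Gap rule:} Fix $\Delta>0$ and $\theta\ge L$. Take the smallest $s$ with $s^2N(x,s)\ge\Delta^2\theta$, and set $k(x)=k_s(x)$.
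\end{quote}
The second rule uses $\sigma$ and a pilot of Lepski's type.
\begin{quote}
{\bf Interval rule:} Let $x'$ be the nearest sample point to $x$. Intersect the intervals $f_{n,j}(x')\pm2\sigma\sqrt{L/j}$ for $j=1,2,\dots$, as long as $j\le n$ and the intersection stays nonempty. Let $g'(x)$ be the midpoint of the result, and let $k(x)$ minimize $\abs{f_{n,k}(x)-g'(x)}$.
\end{quote}

\begin{theorem}\label{theo:unknown}
Let $0<\delta<1$. In both parts, $x,r,C,d$ range over all values for which $\mu$ is $(C,d)$-homogeneous on $B(x,r)$.

(a) For the gap rule, with probability at least $1-2\delta$, whenever $r\le\Delta$ and $n\mu(B(x,r))\ge C\theta$,
$$\abs{f_{n,k(x)}(x)-f(x)}^2\le\paren{72\lambda^2\Delta^2+\frac{18(d+1)\sigma^2L}{\theta}}\paren{\frac{C\theta}{n\mu(B(x,r))}}^{2/(2+d)}.$$

(b) Drop the global Lipschitz assumption. For the interval rule, with probability at least $1-3\delta$,
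$$\abs{f_{n,k(x)}(x)-f(x)}^2\le c\,(\sigma^2+\lambda^2r^{2\alpha})\paren{\frac{CL}{n\mu(B(x,r))}}^{2\alpha/(2\alpha+d)}$$
whenever $n\mu(B(x,r))\ge(d+2)CL$, for all $\lambda>0$ and $0<\alpha\le1$ such that $\abs{f(y)-f(x)}\le\lambda\rho(x,y)^\alpha$ for all $y\in B(x,9r)$.
\end{theorem}

Part (a) has the form of \cite[Theorem 3]{K11}, with the local dimension in place of $\mathcal V$. It extends to the noise model of that paper. Suppose only that the conditional variance is at most $\sigma_Y^2$, and let $t>0$ satisfy $\pr{\abs{\xi_i}>t\mid X_i}\le\delta/n$. Let $\xi_i'$ be $\xi_i\mathbf 1\{\abs{\xi_i}\le t\}$ minus its conditional mean. By Hoeffding's lemma, $\xi_i'$ meets our assumption with $\sigma=t$. By Cauchy--Schwarz the subtracted mean is at most $\sigma_Y/\sqrt n$ in absolute value, and with probability at least $1-\delta$ no noise variable is truncated. The gap rule ignores the labels. Hence (a) holds with probability at least $1-3\delta$ and $\sigma=t$, after doubling the bound and adding $2\sigma_Y^2/n$.

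\section{Analysis}
If $k(x)$ minimizes the distance to a pilot $g$, the triangle inequality gives
\begin{equation}\label{eq:split}
\abs{f_{n,k(x)}(x)-f(x)}\le\err(x)+2\abs{g(x)-f(x)}.
\end{equation}
We first bound the error of the pilot, and then $\err(x)$.

\subsection{Local rates for a pilot estimate}
The queries near $z$ may use many different anchors. But these anchors bring disjoint sets of sample points, and the resulting drop in variance pays for the union bound.

\begin{proof}[Proof of Theorem \ref{theo:pilot}]
Condition on $\Xs$, and put $m=N(z,r)$ and $t=\lambda^2r^2m/\sigma^2$. We show that the conditional failure probability is at most $e^{-t}$ when $t\ge1$. It is then at most $3e^{-t}$ for every $t$, and taking expectations proves the theorem.

Let $t\ge1$, so that $m\ge1$, and fix a scale $s\ge2r$. Pick $X_i\in B(z,r)$. Then $N(X_i,s)\ge m$. Either $X_i$ was kept, or it was rejected because of an earlier anchor. In both cases there is an anchor $a$ with $\rho(a,X_i)\le2s$ and $N(a,s)\ge m$. Every $x\in B(z,s/2)$ has $\rho(x,a)\le s/2+r+2s\le3s$. Therefore $a_s(x)$ exists, and $N(a_s(x),s)\ge m$ by the scanning order.

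Let $U=\{a_s(x):x\in B(z,s/2)\}$ and $M=\abs U$. The balls $B(a,s)$, $a\in U$, are disjoint. Since $U\subset B(z,7s/2)$, all of them lie in $B(a',8s)$ for each $a'\in U$. Hence
$$N(a',8s)\ge Mm\quad\text{for all }a'\in U.$$
Put $y=ts^2/(2r^2)\ge2$. By (\ref{eq:subg}), the probability that the average noise in some $B(a',8s)$, $a'\in U$, exceeds $\lambda s$ in absolute value is at most $2Me^{-My}\le2e^{-y}$. The sum over all scales $s\ge2r$ is at most $2\sum_{j\ge0}e^{-2\cdot4^jt}\le e^{-t}$.

Suppose none of these events occurs. Take any $x$, and let $R=\max\{r,\rho(x,z)\}$. At each scale $s\ge2R$, the ball $B(a_s(x),8s)$ lies within $11s$ of $x$, so $f(x)\in H_s(x)$. The smallest such scale $s_0$ is therefore admissible, and $s_0<4R$. Both $g(x)$ and $f(x)$ lie in $H_{s_0}(x)$, whose length is $24\lambda s_0<96\lambda R$.
\end{proof}

\subsection{Minimax rates for an arbitrary measure}
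A Vitali-type selection, taking small balls first, turns bounds around single points into bounds for a profile.

\begin{lemma}\label{lem:cover}
If $Q(h)<1$, there is a countable $h$-packing $P$ such that every $x$ in the query set has some $z\in P$ with $\max\{h(z),\rho(x,z)\}\le3h(x)$.
\end{lemma}
\begin{proof}
We may assume that the query set is nonempty. A single query is a packing, so $Q(h)<1$ and the first inequality of (\ref{eq:q}) force $h_0=\inf h>0$. For $j=0,1,\dots$ in turn, extend the current packing to a maximal $h$-packing of $\{h<2^{j+1}h_0\}$. Let $P$ be the union. It is $2h_0$-separated, hence countable. If $2^jh_0\le h(x)<2^{j+1}h_0$, maximality at stage $j$ gives $z\in P$, possibly $x$ itself, with $h(z)\le2h(x)$ and $\rho(x,z)\le h(x)+h(z)$.
\end{proof}

The upper bound in Theorem \ref{theo:minimax} is trivial when $Q(h)\ge1$. Otherwise it follows by applying Theorem \ref{theo:pilot} with $r=h(z)$ at each $z\in P$ and summing the failure probabilities.

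For the lower bound we place a bump of random sign at each point of a packing. A regressor that meets the profile has to recover all of the signs. The details are in Appendix \ref{app:minimax}.

\subsection{Choosing $k$ for optimal rates at $x$}
We bound $\err(x)$ in two ways. The first uses a gap in the neighbor distances. At such a gap, a whole ball of queries shares the same neighbors, so a large noise average at $x$ would show up in an integral against $\mu$. The next lemma takes the place of VC theory and does not use the smoothness of $f$.

\begin{lemma}[Gaps]\label{lem:gaps}
With probability at least $1-2\delta$, the following hold for all $x\in\X$ and $s>0$.

(i) If $n\mu(B(x,s))\ge L$, then $N(x,3s)\ge n\mu(B(x,s))/4$.

(ii) If $N(x,s)\ge1$, then $k=k_s(x)$ satisfies $r_k(x)\le2s$ and
$$\bar\xi_k(x)^2\le\frac{4\sigma^2}{N(x,s)}\ln\frac{2n}{\delta\,\mu(B(x,s/(2n)))}.$$
\end{lemma}
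\begin{proof}
(i) For each $j\ge0$ with $p_j=2^jL/n\le1$, let $R_j(z)\in[0,\infty]$ be the smallest radius with $\mu(B(z,R_j(z)))\ge p_j$, where $B(z,\infty)=\X$. Call $z$ bad if $N(z,R_j(z))<np_j/2$ for some $j$. By Chernoff's bound, a fixed $z$ is bad with probability at most $\sum_je^{-2^jL/8}\le\delta/n$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the bad points have mass at most $1/n$.

On this event, a ball $B(x,s)$ of mass at least $L/n$ contains a point $z$ that is not bad. Choose $j$ with $p_j\le\mu(B(x,s))<2p_j$. Since $B(x,s)\subset B(z,2s)\subset B(x,3s)$, we get $R_j(z)\le2s$ and $N(x,3s)\ge np_j/2$. This proves (i).

(ii) Let $W(z)=\sum_{k=1}^n\exp(k\bar\xi_k(z)^2/(4\sigma^2))$. By (\ref{eq:subg}), $\E W(z)\le\sqrt2n$. So $\int W\,d\mu\le2n/\delta$ with probability at least $1-\delta$.

Now fix $x$ and $s$, and let $k=k_s(x)$. Fewer than $n$ gaps, each at most $s/n$, separate $r_k(x)$ from $r_{N(x,s)}(x)\le s$. Thus $r_k(x)\le2s$. The next gap exceeds $s/n$, so every $z\in B(x,s/(2n))$ has the same set of $k$ nearest neighbors as $x$. Therefore
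$$\mu(B(x,s/(2n)))\exp\paren{\frac{k\bar\xi_k(x)^2}{4\sigma^2}}\le\int W\,d\mu\le\frac{2n}\delta .$$
Take logarithms and use $k\ge N(x,s)$.
\end{proof}

\begin{lemma}\label{lem:oracle}
Suppose the event of Lemma \ref{lem:gaps} holds. Let $\mu$ be $(C,d)$-homogeneous on $B(x,r)$, and suppose $v=CL/(n\mu(B(x,r)))\le1/(d+2)$. Let $0<\alpha\le1$, and suppose $\abs{f(y)-f(x)}\le\lambda\rho(x,y)^\alpha$ on $B(x,9r)$. Put $\epsilon=((d+2)v)^{1/(2\alpha+d)}$. Then
$$N(x,3\epsilon r)\ge\frac{(d+2)L}{4\epsilon^{2\alpha}},\qquad\err(x)\le6(\sigma+\lambda r^\alpha)\epsilon^\alpha,\qquad\epsilon^\alpha\le\tfrac32\,v^{\alpha/(2\alpha+d)}.$$
\end{lemma}
\begin{proof}
We have $\epsilon\le1$, and homogeneity gives
$$n\mu(B(x,\epsilon r))\ge\epsilon^dL/v=(d+2)L\epsilon^{-2\alpha}\ge L.$$
The first claim follows from Lemma \ref{lem:gaps}(i).

Let $s=3\epsilon r$. Homogeneity also gives
$$\mu(B(x,s/(2n)))\ge\mu(B(x,\epsilon r/n))\ge n^{-d-1}\epsilon^dL/v\ge n^{-d-1}.$$
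The logarithm in Lemma \ref{lem:gaps}(ii) is thus at most $(d+2)L/8$. For $k=k_s(x)$ we obtain $\bar\xi_k(x)^2\le2\sigma^2\epsilon^{2\alpha}$, while the bias is at most $\lambda(6\epsilon r)^\alpha$. This proves the second claim.

The third claim holds because $(d+2)^{\alpha/(2\alpha+d)}\le(d+2)^{1/(d+2)}\le e^{1/e}<3/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}(a)]
Let $h(x)=\inf\{s>0:I(x,s)\ge L\}$. This is positive, and by right-continuity the infimum is attained when it is finite. The balls $B(z,h(z))$ of an $h$-packing are disjoint and have mass at least $L/n$. By (\ref{eq:q}), $3Q(h)\le3(n/L)e^{-L/2}\le\delta$.

Let $v=CL/(n\mu(B(x,r)))$. By Theorem \ref{theo:minimax} and (\ref{eq:rate}), with probability at least $1-\delta$ we have
$$\abs{g(x)-f(x)}\le288(\sigma+\lambda r)v^{1/(2+d)}$$
for all $x,r,C,d$ as in the statement. Combine this with Lemma \ref{lem:oracle} for $\alpha=1$, and with (\ref{eq:split}).
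\end{proof}

A single gap costs a logarithm, which part (b) cannot afford. The second bound on $\err(x)$ instead averages over a continuum of radii, spread over $J$ disjoint shells. The noise in different shells is independent, and a query with large $\err(x)$ has to be unlucky in all of them.

We use three standard facts \cite[Lemma 2.6.8, Proposition 2.6.1, Theorem 8.1.6]{V18}. First, $\norm{Z-\E Z}_{\psi_2}\le c\norm Z_{\psi_2}$. Second, independent centered variables satisfy $\norm{\sum_iZ_i}_{\psi_2}^2\le c\sum_i\norm{Z_i}_{\psi_2}^2$. The third is Dudley's inequality. Let $G$ be a process with continuous paths on a totally bounded metric space $(T,\rho')$, with covering numbers $\mathcal N(\epsilon)$, and suppose $\norm{G(x)-G(x')}_{\psi_2}\le\kappa\rho'(x,x')$. Then for every $y\ge0$, with probability at least $1-2e^{-y}$,
$$\sup_{x,x'\in T}\abs{G(x)-G(x')}\le c\kappa\paren{\int_0^\infty\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon+\sqrt y\,\operatorname{diam}(T,\rho')}.$$

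\begin{lemma}[Shells]\label{lem:shells}
Let $S$ have doubling dimension at most $D$. Fix $\Xs$, $z\in\X$ and $s>0$ with $N(z,s)\ge m\ge1$. Let $J\ge1$ be an integer and let $y\ge1$. With conditional probability at least $1-e^{-y}$,
$$\err(x)\le7J\lambda s+\frac{c\,\sigma}{\sqrt m}\paren{\sqrt y+\frac{\sqrt D}J}\quad\text{for all }x\in S\cap B(z,s).$$
\end{lemma}
\begin{proof}
Rescale $\rho$ and $\lambda$ so that $s=1$, and let $T=S\cap B(z,1)$, which we may assume nonempty. Write $A(x,u)$ for the set of indices of sample points in $B(x,u)$. Put $K_i=A(z,7i+1)$, and for $0\le i<J$ let
$$\gamma_i=\frac1{\abs{K_i}}-\frac1{\abs{K_{i+1}}},\qquad\text{so that}\qquad\sum_i\gamma_i\le\frac1m .$$
By the triangle inequality,
\begin{equation}\label{eq:nest}
K_i\subset A(x,u)\subset K_{i+1}\quad\text{for }x\in T\text{ and }7i+2\le u\le7i+7.
\end{equation}

\emph{Reduction to an average over radii.} Define
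$$Z_i(x,u)=\frac1{N(x,u)}\sum_{l\in A(x,u)\setminus K_i}\xi_l,\qquad F_i(x)=\int_{7i+4}^{7i+5}\abs{Z_i(x,u)}\,du,$$
$$F(x)=\frac1J\sum_{i=0}^{J-1}F_i(x),\qquad V=\frac1J\sum_{i=0}^{J-1}\frac1{\abs{K_i}}\Big|\sum_{l\in K_i}\xi_l\Big| .$$
The average label over $A(x,u)$ is $f_{n,k}(x)$ for $k=N(x,u)$. For $u\in[7i+4,7i+5]$, its bias is at most $7J\lambda$. Its noise is at most $\abs{K_i}^{-1}\abs{\sum_{l\in K_i}\xi_l}+\abs{Z_i(x,u)}$ in absolute value. A minimum is at most an average, so
\begin{equation}\label{eq:avg}
\err(x)\le7J\lambda+V+F(x)\quad\text{for all }x\in T.
\end{equation}
All the weight vectors here have norm at most $m^{-1/2}$. By (\ref{eq:subg}) and Minkowski's inequality, for each $x\in T$,
\begin{equation}\label{eq:point}
\E F(x)\le\frac\sigma{\sqrt m},\qquad\norm{F(x)}_{\psi_2}\le\frac{2\sigma}{\sqrt m},\qquad\norm V_{\psi_2}\le\frac{2\sigma}{\sqrt m}.
\end{equation}

\emph{Increments in one shell.} Finite sets satisfy $\abs A\abs{A'}\ge\abs{A\cap A'}\abs{A\cup A'}$. So, if $A\cap A'\neq\emptyset$,
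$$\norm{\frac{\mathbf 1_A}{\abs A}-\frac{\mathbf 1_{A'}}{\abs{A'}}}^2=\frac{\abs{A\cup A'}-\abs{A\cap A'}}{\abs A\abs{A'}}\le\frac1{\abs{A\cap A'}}-\frac1{\abs{A\cup A'}}.$$
Take $x,x'\in T$ and $\eta=\rho(x,x')\le2$. For $u\in[7i+4,7i+5]$ let $A=A(x,u)$ and $A'=A(x',u)$. Then $A(x,u-\eta)\subset A\cap A'$ and $A\cup A'\subset A(x,u+\eta)$. The weight vector of $Z_i(x,u)-Z_i(x',u)$ is the vector displayed above, with its coordinates in $K_i$ set to zero. Its squared norm is therefore at most $\phi(u-\eta)-\phi(u+\eta)$, where $\phi(u)=1/N(x,u)$. This bound telescopes:
$$\int_{7i+4}^{7i+5}\big(\phi(u-\eta)-\phi(u+\eta)\big)\,du=\int_{-\eta}^{\eta}\big(\phi(7i+4+u)-\phi(7i+5+u)\big)\,du\le2\eta\gamma_i,$$
where the last step uses (\ref{eq:nest}). By (\ref{eq:subg}), Minkowski's inequality and Cauchy--Schwarz,
$$\norm{F_i(x)-F_i(x')}_{\psi_2}\le2\sigma\sqrt{2\eta\gamma_i}.$$
The same computation gives $\abs{F_i(x)-F_i(x')}\le(\sum_l\xi_l^2)^{1/2}\sqrt{2\eta\gamma_i}$, so $F$ and $\E F$ are continuous.

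\emph{Combining the shells.} By (\ref{eq:nest}), $F_i$ depends only on the noise indexed by $K_{i+1}\setminus K_i$. Hence $F_0,\dots,F_{J-1}$ are independent, and $G=F-\E F$ satisfies
$$\norm{G(x)-G(x')}_{\psi_2}\le\frac{c\,\sigma}J\Big(\eta\sum_i\gamma_i\Big)^{1/2}\le\frac{c\,\sigma}{J\sqrt m}\sqrt{\rho(x,x')}.$$
For each $j\ge0$, the set $T$ is a union of at most $2^{jD}$ sets of diameter at most $2^{1-j}$. Its entropy integral for the metric $\rho'=\sqrt\rho$ is thus at most $c\sqrt D$. Fix $x_0\in T$. Since $y\ge1$, Dudley's inequality gives, with probability at least $1-e^{-y}/2$,
$$\sup_{x\in T}\abs{G(x)-G(x_0)}\le\frac{c\,\sigma}{J\sqrt m}\paren{\sqrt D+\sqrt y}.$$
By (\ref{eq:point}), $V+F(x_0)\le c\sigma\sqrt{y/m}$ with probability at least $1-e^{-y}/2$. Finally,
$$F(x)\le F(x_0)+\E F(x)+\abs{G(x)-G(x_0)}.$$
Substituting these bounds in (\ref{eq:avg}) proves the lemma.
\end{proof}

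\begin{proof}[Proof of Theorem \ref{theo:main}(b)]
Let $S$ be the query set, and fix $z\in\X$ and $r>0$. Condition on $\Xs$, put $m=N(z,r)$ and $t=\lambda^2r^2m/\sigma^2$, and suppose $t\ge1$. For each $j\ge0$, apply Lemma \ref{lem:shells} with
$$s=2^jr,\qquad J=\lceil D^{1/4}\rceil,\qquad y=(j+2)t.$$
The failure probabilities sum to at most $e^{-t}$. Since $\sigma/\sqrt m=\lambda r/\sqrt t$, the bound of the lemma is at most
$$7J\lambda s+c\lambda r\paren{\sqrt{j+2}+D^{1/4}}\le cD^{1/4}\lambda s.$$
Every $x$ lies in one of these balls $B(z,s)$ with $s\le2\max\{r,\rho(x,z)\}$. Thus $\err(x)\le cD^{1/4}\lambda\max\{r,\rho(x,z)\}$ on $S$, except with conditional probability $3e^{-t}$. This last statement is trivially true for $t<1$ as well.

Take expectations, and add Theorem \ref{theo:pilot} and (\ref{eq:split}). With probability at least $1-6q(z,r)$,
$$\abs{f_{n,k(x)}(x)-f(x)}<cD^{1/4}\lambda\max\{r,\rho(x,z)\}\quad\text{for all }x\in S.$$
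If $Q(h)<1$, apply this with $r=h(z)$ at each point of the packing in Lemma \ref{lem:cover}. This gives the first inequality of (b), which is trivial when $Q(h)\ge1$.

For the second inequality, let $Q'=\min\{Q(h),1/6\}$. Theorem \ref{theo:minimax} gives $\delta^*(h)\ge1-e^{-Q'/4}\ge\frac{47}{48}\cdot\frac{Q'}4\ge\frac{6Q'}{25}$.
\end{proof}

Theorem \ref{theo:sharp} is proved in Appendix \ref{app:sharp}. Its construction follows Lemma \ref{lem:shells} closely: there are about $D^{1/4}$ shells, and a query spends about $D^{3/4}$ bits in each shell on pulling forward points with positive noise.

\subsection{Choosing $k$ when the smoothness is unknown}
\begin{proof}[Proof of Theorem \ref{theo:unknown}]
We work on the event of Lemma \ref{lem:gaps}.

(a) Let $s$ be the radius selected by the rule, and let $\epsilon=(C\theta/(n\mu(B(x,r))))^{1/(2+d)}\le1$. Homogeneity and $r\le\Delta$ give $n\mu(B(x,\epsilon\Delta))\ge\theta/\epsilon^2\ge L$. So $N(x,3\epsilon\Delta)\ge\theta/(4\epsilon^2)$, and therefore $s\le3\epsilon\Delta$.

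In the other direction, $s\ge\Delta\sqrt{\theta/n}\ge r/n$. Hence
$$\mu(B(x,s/(2n)))\ge(2n)^{-2d}\mu(B(x,r))/C\ge(2n)^{-2d-1},$$
and the logarithm in Lemma \ref{lem:gaps}(ii) is at most $(d+1)L/4$. The bias is at most $2\lambda s$, and $1/N(x,s)\le s^2/(\Delta^2\theta)$. The squared error is thus at most
$$8\lambda^2s^2+\frac{2(d+1)\sigma^2L\,s^2}{\Delta^2\theta}.$$
Substituting $s\le3\epsilon\Delta$ gives (a).

(b) Put $w_j=\sigma\sqrt{L/j}$. By (\ref{eq:subg}), we have $\abs{\bar\xi_j(X_i)}\le w_j$ for all $i$ and $j$, except with probability $2n^2e^{-L/2}\le\delta$. The $j$ nearest neighbors of $x'$ lie in $B(x,3r_j(x))$. Let $b_j$ be the supremum of $\abs{f-f(x)}$ over this ball. Then $b_j$ is non-decreasing, and $\abs{f_{n,j}(x')-f(x)}\le b_j+w_j$.

We claim that $\abs{g'(x)-f(x)}\le6\max\{b_k,w_k\}$ for every $k$. If $b_1>w_1$, the error is at most $b_1+3w_1\le4b_k$. Otherwise let $j\le k$ be the largest index with $b_j\le w_j$. The first $j$ intervals all contain $f(x)$, so the error is at most $4w_j$. Either $j=k$, or $w_j\le\sqrt2w_{j+1}<\sqrt2b_{j+1}\le\sqrt2b_k$. The claim follows.

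Take $\epsilon$ as in Lemma \ref{lem:oracle}, and $k=N(x,3\epsilon r)$. Then $b_k\le\lambda(9\epsilon r)^\alpha$ and $w_k\le2\sigma\epsilon^\alpha$. Now Lemma \ref{lem:oracle} and (\ref{eq:split}), with $g'$ in place of $g$, give (b).
\end{proof}

\section{Final remark}
Some knowledge of $\lambda$ is necessary for Theorem \ref{theo:main}(b), even at a single query. Suppose one regressor satisfied $\pr{\abs{f_n(z)-f(z)}\ge a\lambda r}\le6q(z,r)$ for a fixed $a\ge1$, for all $n$, $\lambda$ and $r$, and for all $\lambda$-Lipschitz $f$. Take two points $z,z'$ at distance $1$, with $\mu(\{z\})=10/n$ and standard Gaussian noise. For $f=0$, the choice $\lambda=r=1$ shows that $\abs{f_n(z)}\ge a$ has probability at most $6e^{-n}$. For $f(z)=2a$ and $f(z')=0$, the choice $\lambda=1/r=2a$ shows that the same event has probability at least $0.98$. The Kullback--Leibler divergence of the second sample law from the first would then grow with $n$, but it equals $20a^2$. Which profiles remain attainable when $\lambda$ is unknown, beyond those of Theorem \ref{theo:unknown}, is left open.

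\appendix
\section*{Appendix}
\section{Proof of the lower bound in Theorem \ref{theo:minimax}}\label{app:minimax}
Let $z_1,\dots,z_M$ be a finite $h$-packing. The balls $B_j=B(z_j,h(z_j))$ are disjoint. Define
$$\varphi_j(x)=\lambda\paren{h(z_j)-\rho(x,z_j)}_+,\qquad f_\omega=\sum_j\omega_j\varphi_j\quad\text{for }\omega\in\{-1,1\}^M.$$
Each $f_\omega$ is $\lambda$-Lipschitz. Indeed, if $x\in B_j$ and $x'\in B_l$ with $j\ne l$, then
$$\abs{f_\omega(x)-f_\omega(x')}\le\varphi_j(x)+\varphi_l(x')\le\lambda\paren{\rho(z_j,z_l)-\rho(x,z_j)-\rho(x',z_l)}\le\lambda\rho(x,x').$$
In every other case at most one $\varphi_j$ is involved, and it is $\lambda$-Lipschitz.

Draw $\omega$ uniformly. Since $f_\omega(z_j)=\omega_j\lambda h(z_j)$, a regressor that meets the profile has $\operatorname{sign}f_n(z_j)=\omega_j$ for all $j$. Given $\Xs$, the $M$ pairs consisting of $\omega_j$ and the labels in $B_j$ are independent, and the other labels are independent of them. So the largest probability of recovering all signs is the product of the $M$ Bayes success probabilities. This is $\prod_j(1-\Phi(-u_j))$, where $\Phi$ is the standard normal distribution function and
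$$u_j^2=\sigma^{-2}\sum_i\varphi_j(X_i)^2\le t_j,\qquad t_j=\lambda^2h(z_j)^2N(z_j,h(z_j))/\sigma^2 .$$
If $p_\pm$ are the densities of $\mathcal N(\pm u,1)$ with $u\ge0$, Cauchy--Schwarz gives
$$e^{-u^2}=\Big(\int\sqrt{p_+p_-}\Big)^2\le\int\min\{p_+,p_-\}\int\max\{p_+,p_-\}\le4\Phi(-u).$$
The success probability, averaged over $\omega$, is therefore at most $\E\prod_j(1-e^{-t_j}/4)$.

The counts $N(z_j,h(z_j))$ are coordinates of a multinomial vector, so they are negatively associated \cite{JP83}. For such variables, the expectation of a product of nonnegative non-decreasing functions of distinct coordinates is at most the product of the expectations. Hence
$$\E\prod_j\paren{1-\tfrac14e^{-t_j}}\le\prod_j\paren{1-\tfrac14q(z_j,h(z_j))}\le\exp\Big(-\tfrac14\sum_jq(z_j,h(z_j))\Big).$$
For some $\omega$ the success probability is at most this average. Taking the supremum over finite packings completes the proof. \qed

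\section{Proof of Theorem \ref{theo:sharp}}\label{app:sharp}
Let $J=\lfloor(D-1)^{1/4}\rfloor$, $n=J^4$ and $\sigma=J^2/2$. Throughout, $J$ is sufficiently large.

\emph{The space.} The \emph{sites} are two points $o$ and $b$, together with a set $\Gamma$ of $n$ points, split into groups $\Gamma_1,\dots,\Gamma_J$ of size $J^3$. The marginal gives mass $1/3$ to each of $o$ and $b$, and mass $1/(3n)$ to each point of $\Gamma$. The set $S$ consists of one additional point $x_\omega$ for each subset $\omega\subset\Gamma$. In total there are $2^n+n+2\le2^D$ points.

Put $\tau(o)=3$, $\tau(b)=2J+2$, and $\tau(a)=2i$ for $a\in\Gamma_i$. Distinct queries are at distance $3$. Distinct sites $a,a'$ are at distance $\tau(a)+\tau(a')$. Between a query and a site, set
$$\rho(x_\omega,a)=\begin{cases}\tau(a)+3&\text{if }a\in\Gamma\setminus\omega,\\ \tau(a)&\text{otherwise.}\end{cases}$$
All triangle inequalities follow from $\tau\ge2$ and $\tau(a)\le\rho(x_\omega,a)\le\tau(a)+3$. With probability tending to one as $J\to\infty$, each of $o$ and $b$ receives at least $n/4$ sample points.

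\emph{Proof of (i).} Predict the average label at $o$ for every query. The bias is at most $3$. When $o$ has at least $n/4$ sample points, the noise is Gaussian with standard deviation at most $2\sigma/\sqrt n=1$. It is then below $3$ in absolute value with probability more than $0.997$.

\emph{Proof of (ii).} Let $f(b)=2J+2$, and let $f=0$ elsewhere. This function is $1$-Lipschitz, because every other point is at distance at least $\tau(b)$ from $b$.

Call a sample point \emph{promoted} if it is the only sample point at its site, that site is in $\Gamma$, and its noise is at least $\sigma$. The expected number of promoted points in a group is at least $J^3\cdot\frac29\cdot\Phi(-1)\ge J^3/30$. Changing one observation changes this number by at most $2$. By McDiarmid's inequality, every group has at least $J^3/60$ promoted points, except with probability $Je^{-J^2/7200}$.

Call the neighbor order of $x_\emptyset$ the \emph{base order}. It lists the sample points at
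$$o,\ \Gamma_1,\ \dots,\ \Gamma_{J-1},\ b,\ \Gamma_J$$
in turn, and it depends only on $\Xs$. By Kolmogorov's maximal inequality, with probability at least $15/16$ the noise sum of every prefix of the base order is at least $-4\sigma\sqrt n=-2n$. For large $J$, this event, the bounds on the promoted points and the bound on the count at $b$ hold together with probability at least $0.9$. Assume they do.

Let $\omega$ be the set of sites of the promoted points. Fix any $k$, and let $T$ be the set of $k$ nearest neighbors of $x_\omega$. Let $T_0$ be the shortest prefix of the base order that contains all unpromoted members of $T$. Passing from $x_\emptyset$ to $x_\omega$ brings the promoted points closer and leaves the distances of the other sample points unchanged. Therefore $T_0\subset T$, and all points of $T\setminus T_0$ are promoted. Recall that $f\ge0$ and $f(x_\omega)=0$. There are three cases.

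If $T_0$ is empty, every label in $T$ is at least $\sigma$, so $f_{n,k}(x_\omega)\ge J^2/2$.

Suppose $T_0$ ends at $o$, in $\Gamma_i$ with $i<J$, or at $b$. Its last point is unpromoted, and is at distance $3$, $2i+3$ or $2J+2$ from $x_\omega$, respectively. The promoted points of $\Gamma_1$, $\Gamma_{i+1}$ or $\Gamma_J$, respectively, are strictly closer to $x_\omega$ and come later in the base order. So they all lie in $T\setminus T_0$. The labels in $T$ then sum to at least $\sigma J^3/60-2n=n(J/120-2)>0$. As $k\le n$, we get $f_{n,k}(x_\omega)\ge J/120-2$.

If $T_0$ ends in $\Gamma_J$, it contains all sample points at $b$. The labels in $T$ then sum to at least $(n/4)(2J+2)-2n>0$, so $f_{n,k}(x_\omega)\ge J/2-2$.

Since $k$ was arbitrary, $\err(x_\omega)\ge J/120-2\ge cD^{1/4}$. \qed

\end{document}
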